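# A Short Proof of the Approximate Capacity of the Fast Fading Dirty Paper Channel with Separated Discrete States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the dirty paper channel in which a discrete state is multiplied by fast fading unknown to both terminals. Rini and Shamai showed that, for power $P>1$ and under a separation condition on the supports of the state and the fading, capacity is within 15 bits of an outer bound that exceeds the state decoding rate by 4 bits. We give a short proof of this theorem, with a misprint in its separation condition corrected, and show that capacity is within 3 bits of the state decoding rate. The proof rounds the sum of input and noise once. The resulting integer has entropy below 3 bits and, together with the channel output, determines the state. When the receiver knows the fading, the same argument shows that, under the corresponding separation condition and for $P\ge1$, capacity is within 3 bits of $\frac12\log(1+P)$.

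## Introduction

A transmitter that knows the interference in advance can neutralize it at no cost in rate [2]. To do so it must also know the gain with which the interference reaches the receiver, and fast fading takes this knowledge away. If the interference comes from a discrete constellation, the receiver can try to identify it instead. Rini and Shamai [1] gave conditions under which this loses only a bounded number of bits. This paper gives an elementary proof of their result.

**Literature Review:** The channel belongs to the class studied by Gel'fand and Pinsker (GP) [3]. To our knowledge, the only previous proof of the theorem is the one in [1]; the later paper [6] concerns Gaussian states. Following Bresler and Tse [4] and Davoodi and Jafar [5], the proof in [1] passes to a channel with integer inputs, and then to one with peak-limited inputs, using an entropy estimate from [5]. It applies the GP formula to this last channel, quantizes the Gaussian noise, bounds the entropy of the quantized noise numerically, and studies the states compatible with a given output.

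The closest argument to ours is that of Dytso, Tuninetti and Devroye [7, Sec. II-C]. They treat a discrete additive state without fading, unknown to both terminals, and bound the loss it causes in terms of its minimum distance through the Ozarow–Wyner inequality [8].

Our tools are also known. Rounding a signal and paying for the entropy of an integer is the device of [4], [5] and [1]. The inner bound uses Shannon strategies [9]. The principle that receiver side-information is worth no more than its entropy appears in Jafar [10].

**Contributions:** We observe that the separation condition of [1] forces the faded images of distinct states to lie more than $2\sqrt P$ apart. A single rounding of input plus noise then bounds the receiver's uncertainty about the state, for every input that meets the power constraint. No auxiliary channel and no GP formula is needed. This proves both theorems of [1], the first with its misprint corrected, and lowers their gaps from 15 and 6 bits per channel use (bpcu) to 3. The argument also extends to smaller separation thresholds.

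**Organization:** Sec. I defines the channel and Sec. II recalls the results we use or reprove. Sec. III treats fading unknown to both terminals, Sec. IV treats fading known to the receiver, and Sec. V concludes. Complete proofs are in the appendices.

## I. Channel Model

The "Writing on Fast Fading Dirt" (WFFD) channel has output

$$Y_j=X_j+cA_jS_j+Z_j,\qquad j=1,\dots,N, \tag{1}$$

where $c$ is a real constant and $S^N,A^N,Z^N$ are mutually independent iid sequences. The state $S$ takes values in a finite or countable set $\mathcal S$ and has zero mean and unit variance. The fading $A$ has support $\mathcal A$ and unit variance, and $Z\sim\mathcal N(0,1)$.

The encoder forms $X^N$ from $S^N$ and an independent uniform message $W$, subject to $\sum_j\mathbb E[X_j^2]\le NP$. It never observes $A^N$. There are two models:

- **No Channel Side-Information (WFFD-NCSI):** the decoder observes $Y^N$.
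- **Receiver Channel Side-Information (WFFD-RCSI):** the decoder observes $(Y^N,A^N)$.

The capacity $\mathcal C$ is the supremum of the rates achievable with vanishing average error probability. Logarithms are in base 2. An input $X$ is *admissible* if $\mathbb E[X^2]\le P$ and $(X,S)$ is independent of $(A,Z)$. Its dependence on $S$ is arbitrary. All suprema below are over admissible inputs.

## II. Related Results

- **Point-to-point channel with input cost** [11, Ch. 7]. Consider a memoryless channel with real input $U$, output $O$ in a Euclidean space, and a measurable cost $b\ge0$. If $\mathbb E[b(U)]\le P$, then every rate below $I(U;O)$ is achievable with codewords satisfying $\sum_j b(u_j)\le NP$. This is the only coding theorem we use.

- **State amplification.** The rate associated with decoding the state along with the message [12], [1] is, for the WFFD-NCSI,

$$R^{\rm SA}=\sup\ \big[I(X,S;Y)-H(S)\big]. \tag{2}$$

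  For the WFFD-RCSI it is $R^{\rm SA}_{\rm RCSI}=\sup\,[I(X,S;Y|A)-H(S)]$. We use these only as definitions and prove their achievability below.

- **The theorems of Rini and Shamai.** Let $P,c^2>1$. Under condition (3) below with $L=2\lceil\sqrt P\rceil$, [1, Th. III.1] states that $\mathcal C\le R^{\rm SA}+4$ and that $\mathcal C$ is within 15 bpcu of this bound. The printed form of the condition is discussed in Sec. III. Under condition (6) below, [1, Th. IV.1] states that $\mathcal C\le R^{\rm SA}_{\rm RCSI}+6$ and that $\mathcal C$ is within 6 bpcu of this bound.

## III. WFFD-NCSI Channel

Fading turns each state $s$ into a set $cs\mathcal A$ of possible interference values. The output is a point of this set displaced by $X+Z$, whose root mean square is at most $\sqrt{P+1}$. If the sets are at distance of order $\sqrt P$ from each other, a coarse description of the displacement is enough to tell which set the output came from.

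**Theorem 1 (Approximate capacity of the WFFD-NCSI with separated states).** *Let $P\ge1$ and let $L\ge2\lfloor\sqrt P\rfloor$ be an integer. Suppose that*

$$|i-c(as-\tilde a\tilde s)|>\tfrac12 \tag{3}$$

*for all distinct $s,\tilde s\in\mathcal S$, all $a,\tilde a\in\mathcal A$ and all integers $|i|\le L$. Then*

$$R^{\rm SA}\le\mathcal C\le R^{\rm SA}+3. \tag{4}$$

*If (3) is assumed only with $L=\lfloor\sqrt P\rfloor$, then (4) holds with 4 in place of 3.*

*Proof:* See App. A.

Taking $L=2\lceil\sqrt P\rceil$ gives [1, Th. III.1]: the quantity $R^{\rm SA}+4$ is an outer bound, and it exceeds $\mathcal C$ by at most $4\le15$ bpcu. By symmetry, it makes no difference whether (3) is imposed for $s>\tilde s$, as in [1], or for $s\ne\tilde s$. The last sentence of the theorem covers the shorter range of $i$ that appears in the appendix of [1].

The proof is built on the identity

$$I(X,S;Y)-H(S)=I(X;Y|S)-H(S|Y). \tag{5}$$

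The supremum of $I(X;Y|S)$ is an outer bound, obtained by revealing the state to the receiver. Everything therefore reduces to showing that $H(S|Y)$ is small for every admissible input.

As an example, let $\mathcal S$ be the $m$-PAM constellation with spacing $2\Delta$, where $\Delta=\sqrt{3/(m^2-1)}$, and let $A$ be uniform on $[\mu-\sqrt3,\mu+\sqrt3]$ with $\mu>0$. For $s>\tilde s$ we have $as-\tilde a\tilde s\ge2\Delta(\mu-\sqrt3(m-1))$. Thus (3) holds whenever $2|c|\Delta(\mu-\sqrt3(m-1))>L+\frac12$.

*Remark (the misprint).* In [1, eq. (7)] the left side of (3) is printed as $|i-cas-\tilde a\tilde s|$. The proof there uses the form (3); see [1, eqs. (32)–(33)]. The correction is necessary, because the statement is false if read literally.

To see this, take $P=2$, $c=3$ and $A$ uniform on $\{9,11\}$. Let $S$ be uniform on 512 points, symmetric about zero, with unit variance and magnitudes in $[0.9,1.1]$. For $|i|\le4$, the printed expression is at least $24.3-12.1-4>\frac12$. However, $\mathbb E[Y^2]\le(\sqrt2+\sqrt{909})^2+1<1000$, so $I(X,S;Y)\le\frac12\log1000<5$. Since $H(S)=9$, we get $R^{\rm SA}+4<0\le\mathcal C$.

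With the threshold $\frac12$, condition (3) excludes every difference $c(as-\tilde a\tilde s)$ in $[-L-\frac12,L+\frac12]$. A smaller threshold allows such differences to fall between the integers, so that the shifted sets $i+cs\mathcal A$ can interleave. The method applies to this case too.

**Proposition 2 (Smaller thresholds).** *Let $P\ge1$, $L\ge2\lfloor\sqrt P\rfloor$ and $0<\delta\le\frac12$. If (3) holds with $\delta$ in place of $\frac12$, then*

$$R^{\rm SA}\le\mathcal C\le R^{\rm SA}+3+\log\lceil1/\delta\rceil .$$

*Proof:* See App. B.

## IV. WFFD-RCSI Channel

A receiver that knows $A=a$ has to distinguish only the points $cas$, $s\in\mathcal S$, so separation is needed for one fading value at a time. Once it also knows the state, it can subtract the interference. The outer bound is therefore explicit.

**Theorem 3 (Approximate capacity of the WFFD-RCSI with separated states).** *Let $P\ge1$ and suppose that*

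$$|i-ca(s-\tilde s)|>\tfrac12 \tag{6}$$

*for all distinct $s,\tilde s\in\mathcal S$, all $a\in\mathcal A$ and all integers $|i|\le2\lfloor\sqrt P\rfloor$. Then*

$$\tfrac12\log(1+P)-3\le R^{\rm SA}_{\rm RCSI}\le\mathcal C\le\tfrac12\log(1+P). \tag{7}$$

*The leftmost bound holds for capacity even if the transmitter does not know the state.*

*Proof:* See App. C.

In particular, $R^{\rm SA}_{\rm RCSI}\le\mathcal C\le R^{\rm SA}_{\rm RCSI}+3$, which implies [1, Th. IV.1]. The theorem also shows that, under (6), state knowledge at the transmitter is worth at most 3 bpcu. It is a counterpart with fading of the result in [7, Sec. II-C].

## V. Conclusions

For $P\ge1$ and under the separation conditions (3) and (6), the state decoding rate is within 3 bpcu of the capacity of the corresponding WFFD channel. In both models the reason is that the receiver is one low-entropy integer away from knowing the state, whatever admissible input is used. We have not tried to optimize the constant.

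## Appendix A. Proof of Th. 1

The first step contains the main idea. The outer and inner bounds that follow are textbook arguments.

**• Uncertainty about the state.** Put $d=L+\frac12$. Every real number in $[-d,d]$ is within $\frac12$ of an integer $i$ with $|i|\le L$. Hence (3) gives

$$|cas-c\tilde a\tilde s|>d\qquad\text{whenever } s\ne\tilde s. \tag{8}$$

Fix an admissible input, and let $K$ be the integer nearest to $(X+Z)/d$, with ties rounded up. Then $Y-dK$ is within $d/2$ of $cAS$. By (8), no number is within $d/2$ of interference values from two different states. So $S$ is a function of $(Y,K)$, and

$$H(S|Y)\le H(K)\le\log3+\mathbb E|K|\le\log3+\frac12+\frac{\sqrt{P+1}}{d}=:G. \tag{9}$$

The second inequality is Gibbs' inequality $H(K)\le\mathbb E[-\log q(K)]$ for the distribution $q(k)=2^{-|k|}/3$ on the integers. The third uses $|K|\le\frac12+|X+Z|/d$ and $\mathbb E[(X+Z)^2]\le P+1$.

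To evaluate $G$, let $r=\lfloor\sqrt P\rfloor\ge1$. Then $P+1<(r+1)^2+1\le(r+\frac54)^2$. Thus $\sqrt{P+1}/d\le0.9$ if $L\ge2r$, and $\sqrt{P+1}/d\le1.5$ if $L=r$. Since $\log3<1.6$, we have $G<3$ and $G<4$ respectively.

Finally, $Y$ has finite variance, so $I(X,S;Y)\le h(Y)-h(Z)<\infty$. It follows that $H(S)=I(S;Y)+H(S|Y)$ is finite, and (5) is the chain rule.

**• Outer bound.** Consider codes of rate $R$ with vanishing error probability, and let $Q$ be an independent index, uniform on $\{1,\dots,N\}$. By Fano's inequality and the independence of $W$ and $S^N$, for some $\epsilon_N\to0$,

$$\begin{aligned}
N(R-\epsilon_N)&\le I(W;Y^N|S^N)\\
&\le\sum_{j=1}^N\big[h(Y_j|S_j)-h(Y_j|X_j,S_j)\big]\\
&\le N\,I(X_Q;Y_Q|S_Q).
\end{aligned}$$

The second line holds because conditioning reduces entropy and the channel is memoryless. The third holds because $h(Y_Q|S_Q,Q)\le h(Y_Q|S_Q)$, while the law of $Y_j$ given $(X_j,S_j)$ does not depend on $j$. All these entropies are finite, since each $Y_j$ has finite variance and contains the independent noise $Z_j$.

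The input $X_Q$ is admissible with respect to the state $S_Q$. Therefore (5) and (9) give

$$\mathcal C\le\sup I(X;Y|S)\le R^{\rm SA}+G.$$

**• Inner bound.** Realize a given admissible input as $X=f(U,S)$, where $U$ is uniform on $(0,1)$ and independent of $(S,A,Z)$, and $f(\cdot,s)$ is the quantile function of $P_{X|S=s}$. Sending $X_j=f(U_j,S_j)$ creates a memoryless channel from $U$ to $Y$. Give it the cost $b(u)=\mathbb E[f(u,S)^2]$, discarding the null set on which $b$ is infinite.

We have $\mathbb E[b(U)]\le P$, and any code that meets this cost constraint meets the power constraint. The coding theorem of Sec. II yields

$$\begin{aligned}
\mathcal C\ge I(U;Y)&=I(U;Y|S)-I(U;S|Y)\\
&\ge I(X;Y|S)-H(S|Y).
\end{aligned} \tag{10}$$

The equality uses the independence of $U$ and $S$. The last step uses $I(U;Y|S)=I(X;Y|S)$, which holds because $X=f(U,S)$ and $U-(X,S)-Y$ is a Markov chain. Taking the supremum and applying (5) gives $\mathcal C\ge R^{\rm SA}$. ∎

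## Appendix B. Proof of Prop. 2

Keep $d$ and $K$ from App. A. Put $V=X+Z$ and $J=\lfloor(V-\lfloor V\rfloor)/\delta\rfloor$, which takes at most $\lceil1/\delta\rceil$ values.

Suppose that two realizations $(s,a,v)$ and $(\tilde s,\tilde a,\tilde v)$ of $(S,A,V)$ give the same $(Y,K,J)$. Then:

- Equal outputs give $t:=c(as-\tilde a\tilde s)=\tilde v-v$.
- Equal values of $K$ give $|t|\le d$.
- Equal values of $J$ give $|i-t|<\delta$ for the integer $i=\lfloor\tilde v\rfloor-\lfloor v\rfloor$.

Hence $|i|<d+\delta\le L+1$, that is, $|i|\le L$. The hypothesis now forces $s=\tilde s$.

So $S$ is a function of $(Y,K,J)$. The bound on $H(K)$ in (9) does not use separation, and therefore

$$H(S|Y)\le H(K)+H(J)\le3+\log\lceil1/\delta\rceil .$$

The rest of App. A uses separation only through the bound on $H(S|Y)$, so it applies unchanged. ∎

## Appendix C. Proof of Th. 3

**• Uncertainty about the state.** Put $d=2\lfloor\sqrt P\rfloor+\frac12$ and define $K$ as in App. A. As in (8), condition (6) gives $|cas-ca\tilde s|>d$ for every $a\in\mathcal A$ and $s\ne\tilde s$. So $S$ is a function of $(Y,A,K)$, and $H(S|Y,A)\le H(K)<3$ for every admissible input. As before $H(S)$ is finite, and since $A$ is independent of $S$,

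$$I(X,S;Y|A)-H(S)=I(X;Y|S,A)-H(S|Y,A). \tag{11}$$

**• Outer bound.** The message is independent of $(S^N,A^N)$, so Fano's inequality gives

$$N(R-\epsilon_N)\le I(W;Y^N|S^N,A^N)\le h(X^N+Z^N)-h(Z^N)\le\tfrac N2\log(1+P).$$

**• Inner bound.** Apply (10) with the output $(Y,A)$ in place of $Y$. Since $A$ is independent of $(X,S)$, this shows that $\mathcal C$ is at least the right side of (11) for every admissible input. Hence $\mathcal C\ge R^{\rm SA}_{\rm RCSI}$.

Now take $X\sim\mathcal N(0,P)$ independent of $S$. Then $I(X;Y|S,A)=\frac12\log(1+P)$, so (11) is at least $\frac12\log(1+P)-3$. For this input $f(u,s)$ does not depend on $s$, so the encoder does not use the state. ∎
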